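\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{bigthm}{Theorem}
\renewcommand{\thebigthm}{\Alph{bigthm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ren}{\mathcal{R}}
\newcommand{\Rbar}{\overline{\mathcal{R}}^{\,2}_{C,m}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Elementary proofs of condition number bounds\\ for convex regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Amelunxen, Lotz and Walvin showed that a linear map increases the statistical dimension of a convex cone by a factor of at most the square of Renegar's condition number. We prove this theorem, including its two-sided form and its extension to higher moments, in a few lines, with midpoint convexity in place of a generalized Slepian inequality. For injective maps we then deduce their bound by the Renegar condition number of a random projection, without integral geometry and without the error term. Two examples show that the remaining randomized assertions of their paper do not hold as stated.
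\end{abstract}

\section{Introduction}
To recover a structured vector $x_0\in\R^n$ from a small number of measurements $b=\Omega x_0$, one often solves
\begin{equation}\label{eq:reg}
 \text{minimize}\quad f(x)\quad\text{subject to}\quad \Omega x=b
\end{equation}
for a convex regularizer $f$. When $\Omega$ is Gaussian, the number of measurements required is governed by the statistical dimension of the descent cone of $f$ at $x_0$~\cite{CRPW,edge}. Composing $f$ with an invertible matrix replaces this cone by a linear image. Amelunxen, Lotz and Walvin~\cite{ALW} bounded the effect of such a change in terms of condition numbers. The purpose of this note is to obtain their bounds directly from the definitions.

\subsection{Statistical dimension and condition numbers}
The \emph{statistical dimension} of a convex cone $K$ is $\delta(K)=\E\|\Pi_K(g)\|^2$, where $g$ is a standard Gaussian vector and $\Pi_K$ is the nearest point map onto the closure of $K$.

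Throughout, $C\subseteq\R^n$ is a nonzero closed convex cone. For $A\in\R^{p\times n}$ put
\begin{equation*}
 \sigma_C(A):=\min_{x\in C,\ \|x\|=1}\|Ax\|,\qquad
 \tau_C(A):=\min_{y\in\R^p,\ \|y\|=1}\|\Pi_C(A^Ty)\|.
\end{equation*}
In the notation of~\cite{ALW}, these are $\sigma_{C\to\R^p}(A)$ and $\sigma_{\R^p\to C}(-A^T)$. \emph{Renegar's condition number}~\cite{Renegar} is
\begin{equation*}
 \Ren_C(A):=\frac{\|A\|}{\max\{\sigma_C(A),\tau_C(A)\}},
\end{equation*}
with the value $\infty$ if the denominator vanishes. Here $\|A\|$ is the operator norm. The matrix condition number $\kappa(A)$ is the ratio of the largest to the smallest of the $\min\{p,n\}$ singular values of $A$.

\subsection{Main results - the deterministic bound}
The following is~\cite[Theorem A]{ALW}.

\begin{bigthm}\label{thm:A}
For every $A\in\R^{p\times n}$,
\begin{equation}\label{eq:A1}
 \delta(AC)\le \Ren_C(A)^2\,\delta(C).
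\end{equation}
If $p\ge n$ and $A$ has full rank, then
\begin{equation}\label{eq:A2}
 \kappa(A)^{-2}\,\delta(C)\le\delta(AC)\le\kappa(A)^2\,\delta(C).
\end{equation}
\end{bigthm}

The proof in~\cite{ALW} follows Amelunxen and Lotz~\cite[Proposition 3.9]{AL14}, who credit the approach to McCoy. It rests on an extension of Slepian's inequality to convex functions of the maximum of a Gaussian process. That inequality is applied to finite subsets of the cone, a compactness argument passes to the whole cone, and a second comparison gives the lower bound. Recent estimates for the Gaussian width of a linear image also go through the comparison of processes~\cite[Section 2.1]{Ky}. For the related monotonicity of Euclidean intrinsic volumes under linear contractions, see Paouris and Pivovarov~\cite{PP}.

Our proof needs no comparison theorem and no limit. If $\|A\|=1$, then $A^Tg$ is the midpoint of two standard Gaussian vectors, and~\eqref{eq:A1} follows from the convexity of $\|\Pi_C(\cdot)\|^2$. The lower bound in~\eqref{eq:A2} is~\eqref{eq:A1} for a left inverse of $A$.

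\begin{remark}
Comparing two Gaussian vectors by adding independent noise to one of them is a classical device; see Anderson~\cite{Anderson} and, for the convex order, M\"uller~\cite{Mueller}. Also, the pointwise estimate~\eqref{eq:pointwise} below is the support function form of an inclusion in~\cite[Section III]{ALW}. Our contribution to Theorem~\ref{thm:A} is the observation that these two steps suffice. Both are proved in full here.
\end{remark}

Write $\delta(f,x_0)$ for the statistical dimension of the descent cone of $f$ at $x_0$. If $f(x)=\varphi(Dx)$, then $v$ is a descent direction of $f$ at $x_0$ exactly when $Dv$ is one of $\varphi$ at $Dx_0$. Taking $A=D^{-1}$ gives the application to~\eqref{eq:reg} made in~\cite{ALW}.

\begin{corollary}
Let $f(x)=\varphi(Dx)$, with $\varphi$ proper and convex and $D$ invertible, and let $C\neq\{0\}$ be the closed descent cone of $\varphi$ at $Dx_0$. Then
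\begin{equation*}
 \kappa(D)^{-2}\,\delta(\varphi,Dx_0)\le\delta(f,x_0)\le\Ren_C(D^{-1})^2\,\delta(\varphi,Dx_0)\le\kappa(D)^2\,\delta(\varphi,Dx_0).
\end{equation*}
\end{corollary}

\subsection{Main results - the probabilistic bound}
Let $Q$ be Haar distributed on $O(p)$, let $P_m\colon\R^p\to\R^m$ keep the first $m\le p$ coordinates, and set
\begin{equation*}
 \Rbar(A):=\E\big[\Ren_C(P_mQA)^2\big],\qquad
 \overline{\kappa}_m^2(A):=\E\big[\kappa(P_mQA)^2\big].
\end{equation*}
For $A$ of full rank, $m\le n$ and $\eta\in(0,1)$, it is asserted in~\cite[Theorem B]{ALW} that the condition
\begin{equation}\label{eq:hyp}
 m\ge\delta(C)+2\sqrt{m\log(2/\eta)}
\end{equation}
implies the two bounds
\begin{align}
 \delta(AC)&\le\Rbar(A)\,\delta(C)+(n-m)\eta,\label{eq:BR}\\
 \delta(AC)&\le\overline{\kappa}_m^2(A)\,\delta(C)+(n-m)\eta.\label{eq:Bk}
\end{align}
The argument given there combines Theorem~\ref{thm:A} with the kinematic formula and the concentration of conic intrinsic volumes~\cite{edge,MT}. We compare the condition numbers themselves, which requires neither tool.

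\begin{bigthm}\label{thm:B}
Let $A\in\R^{p\times n}$ and $3\le m\le p$. Assume that either
\begin{enumerate}
 \item[(i)] $p\ge n$, $A$ has full rank, and $m>\delta(C)$; or
 \item[(ii)] $m>\delta(AC)$.
\end{enumerate}
Then $\Ren_C(A)^2\le\Rbar(A)$, and consequently
\begin{equation*}
 \delta(AC)\le\Rbar(A)\,\delta(C).
\end{equation*}
\end{bigthm}

Condition~\eqref{eq:hyp} forces $m>\delta(C)$ and $m>4\log2>2$. Case~(i) therefore contains~\eqref{eq:BR} for all $p\ge n$, with the term $(n-m)\eta$ removed. It also shows that in this range~\eqref{eq:BR} is never sharper than~\eqref{eq:A1}.

\subsection{Scope and limits of the probabilistic bound}
We do not prove~\eqref{eq:Bk}, nor~\eqref{eq:BR} for $p<n$ under~\eqref{eq:hyp} alone, because both statements are false (Examples~\ref{ex:kappa} and~\ref{ex:wide}). Two steps in~\cite[Section V]{ALW} account for this. First, the estimate for random projections is applied there to the cone $AC$, so it needs~\eqref{eq:hyp} with $\delta(AC)$ in place of $\delta(C)$. The statement corrected in this way is contained in case~(ii), for all $p$ and $n$. Second, the passage from~\eqref{eq:BR} to~\eqref{eq:Bk} uses the inequality $\Ren_C\le\kappa$ for $P_mQA$, and this can fail for a matrix with fewer rows than columns.

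\subsection{Organisation of the paper}
Section~\ref{sec:support} restates the definitions in terms of support functions. Theorem~\ref{thm:A} is proved in Section~\ref{sec:images} and Theorem~\ref{thm:B} in Section~\ref{sec:random}. Section~\ref{sec:examples} contains the two examples, on which the proofs do not depend.

\section{Support functions of cones}\label{sec:support}
For a convex cone $K$, closed or not, we use the standard identity
\begin{equation*}
 h_K(y):=\sup\{\ip{y}{x}: x\in K,\ \|x\|\le1\}=\|\Pi_K(y)\|.
\end{equation*}
It holds because $z=\Pi_K(y)$ satisfies $\ip{y}{x}\le\ip{z}{x}\le\|z\|\|x\|$ for all $x\in\overline K$, with equality at $x=z$. As a supremum of linear forms of norm at most one, including the zero form, $h_K$ is convex, nonnegative, positively homogeneous and $1$-Lipschitz, and $h_K(y)\le\|y\|$. By homogeneity, the definitions of $\sigma_C$ and $\tau_C$ give
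\begin{equation}\label{eq:defs}
 \sigma_C(A)\|x\|\le\|Ax\|\quad(x\in C),\qquad
 \tau_C(A)\|y\|\le h_C(A^Ty)\quad(y\in\R^p).
\end{equation}

\section{Moments of linear images}\label{sec:images}
Let $\nu_r(K):=\E[h_K(g)^r]$, so that $\nu_2=\delta$. Theorem~\ref{thm:A} is the case $r=2$ of the next statement, which includes the moment bound of~\cite[Section III]{ALW}.

\begin{theorem}\label{thm:moments}
For $A\in\R^{p\times n}$ and $r\ge1$,
\begin{equation}\label{eq:moments}
 \nu_r(AC)\le\Ren_C(A)^r\,\nu_r(C).
\end{equation}
If $A$ is injective, then $\kappa(A)^{-r}\nu_r(C)\le\nu_r(AC)\le\kappa(A)^r\nu_r(C)$.
\end{theorem}

\begin{proof}
We may assume that $\Ren_C(A)<\infty$ and, after scaling, that $\|A\|=1$. Write $\sigma=\sigma_C(A)$ and $\tau=\tau_C(A)$, and let $y\in\R^p$. If $x\in C$ and $\|Ax\|\le1$, then $\|\sigma x\|\le1$ by~\eqref{eq:defs}, so $\sigma\ip{y}{Ax}=\ip{A^Ty}{\sigma x}\le h_C(A^Ty)$. Hence $\sigma h_{AC}(y)\le h_C(A^Ty)$. Also $\tau h_{AC}(y)\le\tau\|y\|\le h_C(A^Ty)$. Together,
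\begin{equation}\label{eq:pointwise}
 h_{AC}(y)\le\Ren_C(A)\,h_C(A^Ty).
\end{equation}

Let $g\sim N(0,I_p)$ and $z\sim N(0,I_n-A^TA)$ be independent; the second covariance is positive semidefinite because $\|A\|=1$. Each of the vectors $A^Tg\pm z$ has distribution $N(0,I_n)$. Since $h_C^r$ is convex,
\begin{equation*}
 \E\big[h_C(A^Tg)^r\big]\le\tfrac12\E\big[h_C(A^Tg+z)^r\big]+\tfrac12\E\big[h_C(A^Tg-z)^r\big]=\nu_r(C).
\end{equation*}
With~\eqref{eq:pointwise} at $y=g$, this proves~\eqref{eq:moments}.

Now let $A$ be injective, with smallest singular value $s$. Then $\sigma_C(A)\ge s$, so $\Ren_C(A)\le\kappa(A)$, which gives the upper bound. The left inverse $B=(A^TA)^{-1}A^T$ has norm $1/s$ and maps the closed cone $AC$ onto $C$. From $\|BAx\|=\|x\|\ge\|Ax\|/\|A\|$ we get $\sigma_{AC}(B)\ge1/\|A\|$, so $\Ren_{AC}(B)\le\kappa(A)$. The lower bound is~\eqref{eq:moments} for $B$ and $AC$.
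\end{proof}

\section{Condition numbers of random projections}\label{sec:random}
The proof of Theorem~\ref{thm:B} has two cases. If $\tau_C(P_mQA)$ vanishes almost surely, a symmetry gives the inequality. Otherwise $\Rbar(A)$ is infinite. Infinite expectations are a familiar feature of condition numbers; see~\cite[Sections 1.1 and 1.3]{swans}, where this is noted for Renegar's condition number of a Gaussian matrix. The version we need reduces to the divergence of $\int_0^1dt/t$.

\subsection{Two integrals over the orthogonal group}
For a unit vector $u\in\R^p$, the vector $Qu$ is distributed as $g/\|g\|$. Hence, for $3\le m\le p$ and independent chi-squared variables,
\begin{equation}\label{eq:beta}
 \E\big[\|P_mQu\|^{-2}\big]=1+\E\big[\chi^2_{p-m}/\chi^2_m\big]=\frac{p-2}{m-2}.
\end{equation}

\begin{lemma}\label{lem:diverge}
Let $Q$ be Haar distributed on $SO(p)$, and let $\psi\colon SO(p)\to[0,\infty)$ be Lipschitz with $0<\Prob\{\psi(Q)>0\}<1$. Put $F=1/\psi$ where $\psi>0$, and $F=0$ elsewhere. Then $\E[F(Q)]=\infty$.
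\end{lemma}

\begin{proof}
If $W$ is an independent copy of $Q$, then $Q$ and $WQ$ are independent. By Fubini's theorem there is thus a fixed $W\in SO(p)$ for which the event $\{\psi(Q)>0,\ \psi(WQ)=0\}$ has positive probability. Write $W=e^X$ with $X$ skew-symmetric. On that event the Lipschitz function $t\mapsto\psi(e^{tX}Q)$ has a first zero $t_0\in(0,1]$, and so $F(e^{tX}Q)\ge c/(t_0-t)$ on $[0,t_0)$ for some $c>0$. By invariance and Tonelli's theorem,
\begin{equation*}
 \E[F(Q)]=\E\int_0^1F(e^{tX}Q)\,dt=\infty.\qedhere
\end{equation*}
\end{proof}

\subsection{Comparison of the condition numbers}
\begin{proof}[Proof of Theorem~\ref{thm:B}]
If a subspace $L$ lies in the closure of a cone $K$, then $h_L\le h_K$ and so $\dim L\le\delta(K)$. In case~(i), $AC$ is closed and linearly isomorphic to $C$. Either hypothesis therefore implies that
\begin{equation}\label{eq:lineality}
 \overline{AC}\ \text{contains no linear subspace of dimension } m.
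\end{equation}
By Theorem~\ref{thm:A} it suffices to show $\Rbar(A)\ge\Ren_C(A)^2$, and we may assume $A\ne0$. Write $M=P_mQA$ and $\psi(Q)=\tau_C(M)$. Choose unit vectors $x_1\in\R^n$, $x_2\in C$ and $u,v\in\R^p$ with $Ax_1=\|A\|u$ and $Ax_2=\sigma_C(A)v$. Then
\begin{equation}\label{eq:test}
 \|M\|\ge\|A\|\,\|P_mQu\|,\qquad \sigma_C(M)\le\sigma_C(A)\,\|P_mQv\|.
\end{equation}

(1) Suppose that $\psi=0$ almost surely. By~\eqref{eq:test}, almost surely
\begin{equation*}
 \Ren_C(M)=\frac{\|M\|}{\sigma_C(M)}\ge\Ren_C(A)\,Z,\qquad Z:=\frac{\|P_mQu\|}{\|P_mQv\|}\in(0,\infty).
\end{equation*}
Multiplying $Q$ on the right by a reflection that exchanges $u$ and $v$ turns $Z$ into $1/Z$. Thus $\E[Z^2]=\frac12\E[Z^2+Z^{-2}]\ge1$, and the claim follows.

(2) Suppose that $\psi>0$ with positive probability. We show that $\Rbar(A)=\infty$, using two consequences of~\eqref{eq:lineality}.

\emph{If $\psi(Q)>0$, then $\sigma_C(M)=0$.} Indeed, the convex cone $MC$ then lies in no half-space, so $MC=\R^m$. By~\eqref{eq:lineality}, $C$ cannot be a subspace, so there is $x\in C$ with $-x\notin C$. Choose $x'\in C$ with $Mx'=-Mx$. Then $x+x'$ is a nonzero vector in $C\cap\ker M$.

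\emph{The event $\psi=0$ has positive probability.} Let $K=\{w:\ip{w}{Ax}\le0\text{ for all }x\in C\}$ be the polar cone of $AC$, and let $S$ be its linear span. By the bipolar theorem $S^\perp\subseteq\overline{AC}$, so $\dim S>p-m$. Hence the row space $V$ of $P_mQ$ always meets $S$ nontrivially. Since $K$ has interior points in $S$ and the unit sphere of $S$ is compact, $S$ is covered by finitely many orthogonal images of $K$. The subspace $V$ meets each of them nontrivially with the same probability, which must therefore be positive. If $V\cap K$ contains a unit vector $(P_mQ)^Ty$, then $\|y\|=1$ and $h_C(M^Ty)=0$, so $\psi(Q)=0$.

The function $\psi$ is Lipschitz because $h_C$ is. It does not change when the first row of $Q$ is negated, so it has the same distribution on $SO(p)$ as on $O(p)$. Lemma~\ref{lem:diverge} shows that $1/\psi$ has infinite integral over $\{\psi>0\}$. On this set $\Ren_C(M)=\|M\|/\psi$, and therefore
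\begin{equation*}
 2/\psi\le\Ren_C(M)^2+\|M\|^{-2}.
\end{equation*}
The last term is integrable by~\eqref{eq:test} and~\eqref{eq:beta}. Hence $\E[\Ren_C(M)^2]=\infty$.
\end{proof}

\section{Counterexamples}\label{sec:examples}
In both examples $m=150$ and $\eta=1/10$. Since $2\sqrt{150\log20}<43$, condition~\eqref{eq:hyp} holds whenever $\delta(C)\le107$. We use the circular cones
\begin{equation*}
 L^d_\e:=\{(x,t)\in\R^d\times\R:\|x\|\le\e t\},\qquad 0<\e\le1.
\end{equation*}
The polar of $L_1^d$ is $-L^d_1$, so Moreau's decomposition gives $\delta(L_1^d)=(d+1)/2$. Moreover, $h_{L^d_\e}(y,s)\le\e\|y\|+\max\{s,0\}$, so for fixed $d$ we have $\delta(L_\e^d)\le1$ once $\e$ is small enough.

\begin{example}[Failure of~\eqref{eq:Bk} for a square matrix]\label{ex:kappa}
Let $n=p=200$, $C=L_\e^{199}$ and $A=\operatorname{diag}(1,\dots,1,\e)$, with $\e$ so small that $\delta(C)\le1$. Then $AC=L_1^{199}$ and $\delta(AC)=100$, so~\eqref{eq:hyp} holds for both $C$ and $AC$. With $M=P_mQA$ and $w=P_mQe_n$,
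\begin{equation*}
 MM^T=I_m-(1-\e^2)ww^T,\qquad\text{and so}\qquad\kappa(M)^2\le\frac1{1-\|w\|^2}.
\end{equation*}
The denominator is the squared length of the last $50$ coordinates of $Qe_n$. By~\eqref{eq:beta}, $\overline\kappa_m^2(A)\le198/48<5$. The right side of~\eqref{eq:Bk} is thus less than $10$, while the left side is $100$.
\end{example}

\begin{example}[Failure of~\eqref{eq:BR} for $p<n$]\label{ex:wide}
Let $k=199$, $p=jk$ with $j\ge2$, and $n=p+2$. Put
\begin{equation*}
 C=L_1^k\times L_\e^{p-k},\qquad A(x,t,x',t')=(x,\e x'),
\end{equation*}
where $\e\le j^{-1/2}$ is so small that $\delta(C)=100+\delta(L_\e^{p-k})\le101$. The matrix $A$ has full rank and $AC=\R^p$, so $\delta(AC)=p$. We claim that $\Rbar(A)\le c$ for a constant $c$ independent of $j$ and $\e$. The right side of~\eqref{eq:BR} is then at most $101c+p/10$, which is less than $p$ for large $j$.

To prove the claim, realize $P_mQ$ as $TG$, where $G=[G_1,\dots,G_j]$ has independent standard Gaussian $m\times k$ blocks and $T=(GG^T)^{-1/2}$. Let $s_i$ be the smallest singular value of $G_i$, and put
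\begin{equation*}
 a=\frac1j\sum_{i=1}^j\|G_i\|^2,\qquad b=\frac1j\sum_{i=1}^js_i^{-2}.
\end{equation*}
Then
\begin{equation*}
 \kappa(T)^2\le\frac{\sum_i\|G_i\|^2}{\sum_is_i^2}\le ab,\qquad
 \|GA\|^2\le\|G_1\|^2+a,\qquad
 \tau_C(GA)\ge\frac{s_1}{\sqrt2}.
\end{equation*}
The first estimate uses $GG^T=\sum_iG_iG_i^T$ and the inequality between the arithmetic and harmonic means. The second uses $\e^2\le1/j$. For the third, test the supremum defining $h_C$ on the vectors $(x,1,0,0)/\sqrt2$ with $\|x\|=1$. Since $\tau_C(TGA)\ge\tau_C(GA)/\|T^{-1}\|$ by~\eqref{eq:defs}, we obtain
\begin{equation*}
 \Ren_C(TGA)^2\le 2\,a\,b\,\big(\|G_1\|^2+a\big)\,s_1^{-2}.
\end{equation*}
The variable $\|G_1\|^2$ has a finite fourth moment. So does $s_1^{-2}\le\operatorname{tr}\big((G_1G_1^T)^{-1}\big)$: each diagonal entry of $(G_1G_1^T)^{-1}$ is the reciprocal of the squared distance from one row of $G_1$ to the span of the others, and this squared distance has distribution $\chi^2_{50}$. By Minkowski's inequality, the four random factors above have $L^4$ norms bounded independently of $j$ and $\e$. H\"older's inequality proves the claim.
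\end{example}

\end{document}
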